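# The Limits of Temporary Bailouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study what a government that must exit can achieve in a repeated lemons market with persistent private quality. After exit, trade is unsubsidized and firms are free to stop selling. Monotonicity and one inequality characterize the trading rules consistent with these restrictions, for any horizon. With a log-concave density, a bailout raises post-exit trade by at most a sharp multiple of the sales that firms defer while it runs. For programs covering at most half of the horizon, I solve for the optimal outcome, which strictly improves on a secret bailout. Competitive spot markets approach this optimum as trading becomes frequent, provided the government observes sales and buyers see only a current government rating.

---

Bailouts end. The authority to make new purchases under the Troubled Asset Relief Program lasted two years, and most of the Federal Reserve's emergency facilities had closed by early 2010. Part of the case for such programs is that they leave a better market behind. Philippon and Skreta (2012) and Tirole (2012) explain how public intervention relieves adverse selection when firms need funding once. What can it do for firms that return to the market after the government has left?

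Che, Choe, and Rhee (2024), henceforth CCR, take up this question with two periods. They discover that a bailout can stimulate later trade through the firms that refuse it. The resulting *delayed stimulation* is as good as a secret bailout, and they conclude that it is optimal in the class of programs they consider. Their analysis leaves open how large the delayed effect can be, whether it survives a longer crisis, and what the best temporary policy is when the rules of the later market can be designed.

This paper answers these questions. I keep CCR's preferences and log-concave density, and allow any horizon, menus, lotteries, cash grants, disclosure rules, and trading institutions. The substantive restrictions are that trade after exit is unsubsidized and that a firm may stop selling when the program ends.

The first result is an **exit constraint** (Theorem 1). A government might try to subsidize future trade by paying firms in advance. A strong firm would then take the payment and never sell. Ruling out this deviation yields a single inequality that, together with monotonicity, is necessary and sufficient for feasibility.

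The second result is a **refusal multiplier** (Theorem 2). Let $r$ be the slope of Akerlof's average-quality curve at the laissez-faire equilibrium. Each sale that a firm defers until after exit adds at most $1/(1-r)$ units to post-exit trade, and this constant is sharp. The channel found by CCR is therefore the only one through which a temporary bailout can raise later trade. Their instrument, however, is fragile. With three or more equally weighted periods, a one-period transparent offer induces no deferral in any equilibrium with deterministic bids (Corollary 1).

The third result is the **optimal policy** for programs that cover at most half of the horizon. The optimal outcome has at most three cutoffs and strictly improves on secrecy (Theorem 3). As trading becomes frequent, it is approached in an equilibrium of competitive spot markets, using at most two purchase prices and three ratings (Theorem 4). This requires that the government observe sales and that buyers see only current ratings. In that limit, no self-financing tax, fund, or trading rule does better than ratings.

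The gain can be large. Take uniform quality and let the cost of public funds approach the level at which intervention ceases to pay. A program lasting one tenth of the horizon then captures 38 percent of the gain from a permanent one, against 10 percent under secrecy (Theorem 5). While it runs, trade is *below* its laissez-faire level.

Section I describes the model and Section II the benchmarks. Section III derives the limits on temporary bailouts, and Section IV the optimal policy. Section V reviews related work and Section VI concludes. Longer proofs are in the Appendix.

## I. Model

There is a unit mass of firms. Each privately knows its permanent type $\theta\in[0,1]$, drawn from a cdf $F$. The density $f$ is log-concave, and is positive and continuously differentiable on $(0,1)$.

In each period a firm has one unit of an asset of value $\theta$, which it can sell in that period or keep. A sale funds a project with net return $S>0$. Selling at price $p$ thus yields the firm a gain of $p+S-\theta$, and the buyer $\theta-p$. I call $x=p+S$ the *effective price*. Bids must cover the project's cost $I\ge0$, which is assumed small in a sense specified in Section II.

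There are finitely or infinitely many periods, with payoff weights $w_t>0$ summing to one. The government commits to a policy and exits after period $K$. Write
$$\tau=\sum_{t\le K}w_t\in(0,1),\qquad \delta=1-\tau .$$
CCR's model has two periods and $\tau=1/2$.

A *temporary bailout* is any game among the government, firms, and private parties with three properties.

First, others learn about $\theta$ only from the firm's behavior. Any type can therefore imitate any other.

Second, participation is voluntary for firms and private parties. A firm can also stop trading at exit without owing anything.

Third, those who deal with firms after exit at least break even, in the aggregate, on those dealings.

In an equilibrium, let $q_1(\theta)\in[0,\tau]$ and $q_2(\theta)\in[0,\delta]$ be a firm's expected weighted sales before and after exit. Let $t_1(\theta)$ and $t_2(\theta)$ be its corresponding net receipts. Put $Q=q_1+q_2$, $T=t_1+t_2$, and $U(\theta)=T(\theta)+(S-\theta)Q(\theta)$. The three properties imply that, for all $\theta$ and $\theta'$,
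$$U(\theta)\ge\max\{0,\;T(\theta')+(S-\theta)Q(\theta')\},\tag{1}$$
$$U(\theta)\ge t_1(\theta')+(S-\theta)q_1(\theta'),\tag{2}$$
$$\mathbb E[\theta q_2-t_2]\ge0.\tag{3}$$
Condition (2) says that no firm gains by imitating another until exit and then leaving. An outcome $(q_1,q_2,t_1,t_2)$ is *feasible* if it satisfies (1)–(3). This definition omits the floor on bids, which can only enlarge the set of outcomes.

As in CCR, each dollar of public deficit carries a deadweight cost $\lambda>0$. The welfare of an outcome is
$$W=S\,\mathbb E[Q]-\lambda\max\{D,0\},\qquad D=\mathbb E[T-\theta Q].$$
The deficit equals $D$ when private parties break even. If they make profits it is larger, and $W$ is an upper bound on actual welfare.

Whenever I consider spot markets, two or more short-lived buyers post bids in each period. The solution concept is perfect Bayesian equilibrium with CCR's additional requirement: no deviating bid both breaks even or better and is strictly preferred by a positive mass of firms.

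## II. Preliminary Analysis

### II.1 Laissez-faire

Let $m(c)=\mathbb E[\theta\mid\theta\le c]$ and $J=F/f$. Log-concavity gives $J(0+)=0$ and $J'>0$. A buyer who purchases from all types below $c$ at effective price $c$ earns
$$\pi(c)=F(c)\,[m(c)+S-c]=\int_0^c[S-J(\theta)]f(\theta)\,d\theta .$$
Assume $\pi(1)<0$, so that some firms are left unfunded. Then $\pi$ is positive on an interval $(0,\theta_0)$ and negative on $(\theta_0,1]$. In an anonymous spot market, types below $\theta_0$ sell at price $p_0=\theta_0-S$. I assume $I\le m(p_0)$.

Since $J(\theta_0)>S$, the slope of the average-quality curve satisfies
$$r:=m'(\theta_0)=S/J(\theta_0)\in(0,1).$$

### II.2 Permanent and Secret Bailouts

It is convenient to index a firm's sales by $u\in[0,1)$. Let $c(u)$ be the length of the set $\{\theta:Q(\theta)>u\}$. When $Q$ is nonincreasing, $c(u)$ is the highest type that sells a $u$-th unit. Define
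$$\Phi(c)=SF(c)+\lambda\pi(c).$$

**Lemma 1.** *Under (1), $Q$ is nonincreasing, and*
$$U(\theta)=U(1)+\int_0^1(c(u)-\theta)^+du,\qquad D=U(1)-\int_0^1\pi(c(u))\,du,$$
$$W\le\int_0^1\Phi(c(u))\,du .$$

*Proof.* By (1), $-Q(\theta)$ is a subgradient of $U$ at $\theta$. Hence $Q$ is nonincreasing and $U(\theta)=U(1)+\int_\theta^1Q$. Changing the order of integration gives the first formula, as well as $\mathbb E[Q]=\int F(c(u))du$. The second follows from $D=\mathbb E[U-SQ]$, and the bound from $U(1)\ge0$. $\square$

The function $\Phi$ has a unique maximizer $\theta^*$. It exceeds $\theta_0$ exactly when
$$\lambda<\hat\lambda:=r/(1-r).$$
This is the case in which intervention is worthwhile, and I assume it whenever welfare is discussed.

A government that never exits attains the bound $\Phi(\theta^*)$ by buying secretly at price $\theta^*-S$ in every period. Doing so until exit, and then leaving an anonymous market behind, is the *secret bailout*. It yields $\tau\Phi(\theta^*)+\delta\Phi(\theta_0)$, and so captures a share $\tau$ of the gain from a permanent program.

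## III. Government Exit and Its Consequences

### III.1 The Exit Constraint

For $a\le b$, define
$$\psi(a,b)=\int_a^b(\theta+S-b)^+f(\theta)\,d\theta .$$
This is the most a buyer could earn by purchasing selectively from types in $[a,b]$ at effective price $b$.

**Theorem 1 (exit constraint).** *A function $Q:[0,1]\to[0,1]$ is the trading rule of a feasible outcome if and only if it is nonincreasing and*
$$\int_\tau^1\pi(c(u))\,du+\int_0^\tau\psi\big(c(u+\delta),c(u)\big)\,du\;\ge\;0.\tag{4}$$

*Proof.* See Appendix A.1.

The government can pay for a firm's first $\tau$ units. Further units must be paid for after exit, at an effective price that averages at least $c(u)$. Otherwise so much of the firm's compensation would come early that a stronger firm would collect it and leave. The first integral in (4) bounds the profit on these further units. It is negative if their cutoffs exceed $\theta_0$.

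The second integral is the only source of funds for that loss. Some firms are strong enough that buying from them is profitable even at the program's price. If they postpone their sales, this profit is earned after exit. A firm can postpone its $u$-th unit only if its total sales are at most $u+\delta$, which explains the lower limit $c(u+\delta)$.

### III.2 The Refusal Multiplier

Define *deferred sales* by
$$H=\mathbb E\big[\min\{Q,\tau\}-q_1\big]\in[0,\tau].$$
These are the sales made after exit that would have fit within the program's lifetime. In CCR's model, $H$ is the weighted volume sold by firms that hold out in the first period and sell in the second.

**Theorem 2 (refusal multiplier).** *Every feasible outcome satisfies*

*(i)* $\;\mathbb E[q_2]-\delta F(\theta_0)\le H/(1-r)$;

*(ii)* $\;\mathbb E[Q]-F(\theta_0)\le\tau/(1-r)$.

*Proof.* See Appendix A.2.

A deferred sale earns at most $S$ for the post-exit market. Extending trade beyond $\theta_0$ costs at least $J(\theta_0)-S$ per sale. Each deferred sale therefore finances at most $r/(1-r)$ others. Theorem 5 shows that the constant in part (i) cannot be lowered.

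Part (i) implies that a policy without deferral cannot raise post-exit trade, however much it spends and whatever it discloses. Part (ii) rules out a permanent jump-start. With equally weighted periods, a $K$-period program adds at most $K/(1-r)$ sales per firm over the entire crisis, regardless of its length.

The theorem also applies to CCR's own policy when the crisis is longer.

**Corollary 1.** *Let $K=1$ and $\tau<1/2$, as with three or more equally weighted periods. The government posts a finite menu of purchase prices, and firms choose after seeing the private bids of period 1. Later buyers observe which government offer, if any, a firm accepted, and nothing else. Then $H=0$ in every equilibrium with deterministic bids. Post-exit trade is therefore no higher than under laissez-faire.*

*Proof.* See Appendix A.3.

Recipients must be compensated for their stigma. When the future outweighs the present, this compensation also attracts the firms that were supposed to hold out. A longer crisis thus calls for a different policy.

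## IV. The Optimal Temporary Bailout

Throughout this section, $\tau\le1/2$ and $0<\lambda<\hat\lambda$.

### IV.1 The Optimal Outcome

By Lemma 1 and Theorem 1, it suffices to maximize $\int\Phi(c(u))du$ subject to (4). The constraint links different units, but log-concavity makes the problem concave after a change of variables.

**Lemma 2.** *As functions of the quantile $F(c)$, both $\pi(c)$ and $\Phi(c)$ are strictly concave. As a function of $(F(a),F(b))$, $\psi(a,b)$ is concave.*

*Proof.* See Appendix A.4.

Consider the program
$$V(\tau)=\max_{0\le a\le z\le b\le1}\;\tau\Phi(a)+(1-2\tau)\Phi(z)+\tau\Phi(b)\tag{5}$$
subject to
$$C(a,z,b):=\tau\pi(a)+(1-2\tau)\pi(z)+\tau\psi(a,b)\ge0 .$$
When $\tau=1/2$, the variable $z$ has no weight and I set $z=a$. Write $k=\max\{a,b-S\}$.

**Theorem 3 (optimal outcome).** *Let $\tau\le1/2$ and $0<\lambda<\hat\lambda$.*

*(i) Program (5) has a unique solution. It satisfies $C=0$, $a<b$, and $z>\theta_0$. Moreover, $a=z$ or $a>b-S$.*

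*(ii) The highest welfare among feasible outcomes is $V(\tau)$. Every outcome attaining it has the following sales for almost all types.*

| Types | Before exit, $q_1$ | After exit, $q_2$ |
|---|---|---|
| $\theta<a$ | $\tau$ | $\delta$ |
| $a<\theta<k$ | $\tau$ | $0$ |
| $k<\theta<z$ | $0$ | $\delta$ |
| $\max\{k,z\}<\theta<b$ | $0$ | $\tau$ |
| $\theta>b$ | $0$ | $0$ |

*(iii) $\;\tau\Phi(\theta^*)+\delta\Phi(\theta_0)<V(\tau)<\Phi(\theta^*)$.*

*Proof.* See Appendix A.5.

By part (i), at most one of the second and third rows is nonempty. I call types below $a$ *weak firms* and types in $(k,b]$ *holdouts*. The holdouts are firms on which the government could make a profit. It leaves them to the later market, where that profit supports trade with the weak firms.

### IV.2 Implementation in Competitive Markets

The optimum requires a cross-subsidy after exit. Competition obstructs it, because buyers who can identify the holdouts bid away the profit on them. I now show that control over information can overcome this obstacle.

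Under a *rating policy*, each firm sends the government a confidential report before period 1. Silence is treated as the report $\theta=1$. Until exit, the government confidentially offers to buy at prices that depend on the report. After exit it makes no payments, but publishes a possibly random rating for each firm in every period. The government observes bids and sales, and ratings may depend on them and on the report. Buyers see a firm's current rating and nothing else about it. Private spot markets are open in all periods.

**Theorem 4 (optimal policy).** *Fix $\tau\le1/2$ and $0<\lambda<\hat\lambda$. Let $w_t=(1-\beta)\beta^{t-1}$ with $\beta^K=1-\tau$, so that a larger $K$ means more frequent trading. There are constants $M$ and $K_0$ such that, for every $K\ge K_0$, some rating policy has an equilibrium with welfare at least*
$$V(\tau)-M/K .$$
*The policy uses at most two purchase prices and three ratings, and every rating it uses is on the equilibrium path.*

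*Proof.* See Appendix A.6.

The government mixes a random sample of weak firms into the holdouts' ratings, until buyers just break even at the intended prices. The other weak firms receive a base rating and sell at their average value. The sample is redrawn every period, so the profit on holdouts reaches every weak firm through its average price.

A stronger firm would like to pose as weak and sell only when its rating is good. To prevent this, a firm that reported a weak type and then fails to sell receives the base rating forever. An impostor can still enjoy a short run of good ratings, but this option is worth only $O(1/K)$.

The arrangement resembles a supervisor that treats rescued banks favorably for as long as they keep lending. No pessimistic off-path belief is needed, since a downgraded firm joins a pool that already exists.

### IV.3 The Size of the Gain

When the optimal intervention is small, its value relative to a permanent program depends on the distribution only through $r$.

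**Theorem 5 (small bailouts).** *Fix $\tau\le1/2$ and let $\lambda\uparrow\hat\lambda$. The optimal outcomes have the following properties.*

*(i) Their share of the gain from a permanent program satisfies*
$$\frac{V(\tau)-\Phi(\theta_0)}{\Phi(\theta^*)-\Phi(\theta_0)}\;\longrightarrow\;1-\frac{(1-r)^2\delta^2}{(1-r)^2\delta+2r\tau}.$$

*(ii) The ratio $\big(\mathbb E[q_2]-\delta F(\theta_0)\big)/H$ converges to $1/(1-r)$.*

*(iii) If $\tau<(1-r)/(3-r)$, then trade before exit is strictly below its laissez-faire level for all $\lambda$ close to $\hat\lambda$.*

*Proof.* See Appendix A.7.

For short programs, the limit in part (i) is approximately $\tau(1+r^2)/(1-r)^2$, compared with $\tau$ under secrecy. Part (iii) strengthens CCR's warning against judging a bailout by its initial effect. An optimal short program can reduce investment for as long as it operates.

### IV.4 Uniform Distribution Example

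Let $F(\theta)=\theta$, $S=1/4$, and $I=1/10$, as in CCR. Then $\theta_0=1/2$, $r=1/2$, and $\hat\lambda=1$. The multiplier is 2.

For $\lambda=2/5$, the solution to (5) is
$$a=z=\tfrac14\big(1+\delta^{-1/2}\big),\qquad b=\theta^*=7/8 .$$
Indeed, $C=0$ at this point, and the first-order conditions hold with Lagrange multiplier $\sqrt\delta-\lambda$. The table reports the share of the gain from a permanent program that each policy captures.

| Program length $\tau$ | Secret bailout | Optimum, $\lambda=2/5$ | Optimum, $\lambda\uparrow1$ |
|---|---|---|---|
| 0.10 | 10% | 16% | 38% |
| 0.25 | 25% | 40% | 68% |
| 0.50 | 50% | 74% | 90% |

## V. Related Literature

The closest work is CCR, which builds on Akerlof (1970), Philippon and Skreta (2012), and Tirole (2012). I take from CCR the environment, the welfare criterion, and the observation that pooling with holdouts raises the prices of weak firms. Their optimality result concerns two periods, menus of purchase offers without rationing, and unobserved private sales. The policy in Theorem 4 lies outside that class, while the bounds in Section III cover it. Gorton and Ordoñez (2020) study secrecy when investors can acquire information about collateral.

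Fuchs and Skrzypacz (2015) and Chiu and Koeppl (2016) study intervention in dynamic lemons markets where an asset bought by the government leaves the market. Here every firm returns with another asset of the same quality, so purchases do not improve the future pool. Kaya and Roy (2024) study how the transparency of past trades affects repeated selling by a privately informed seller.

When $\tau=0$, inequality (4) reduces to the budget-balance condition for trade under adverse selection in Samuelson (1984). The deviation in (2) is the take-the-money-and-run strategy of Laffont and Tirole (1988), and is related to the withdrawal rights in Krähmer and Strausz (2015). Calzolari and Pavan (2006) and Dworczak (2020) design a mechanism followed by a given aftermarket, using binary types and cutoff mechanisms, respectively. Theorem 1 treats all self-financing aftermarkets at once.

Diluting a good rating with weak sellers appears in Goldstein and Leitner (2018) and Di Giovan Paolo and Higueras (2025). Their designers observe quality, whereas the government here must elicit it. Saeedi and Shourideh (2020) treat ratings as a constrained form of transfers. Coarse records that discipline a long-lived agent appear in Ekmekci (2011) and Bhaskar and Thomas (2019). The proof of Theorem 4 draws on all three ideas.

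## VI. Conclusion

In this model, a temporary bailout raises later trade only by inducing some firms to wait. The profit on their deferred sales is the entire budget for supporting the market after exit. For programs covering at most half of the horizon, the optimal outcome builds up this budget and spends all of it. Ratings can carry out that spending in a competitive market.

The analysis has limits. Theorem 4 provides one equilibrium and does not exclude others. It also requires the government to observe private sales and to keep past ratings from buyers. Without those powers, $V(\tau)$ remains an upper bound, but I have not determined the optimum. For programs longer than half of the horizon, Theorems 1 and 2 apply, but I have not shown that ratings suffice.

## Appendix: Proofs

### A.1 Proof of Theorem 1

For nonincreasing $Q$, we have $c(u)\ge\theta$ when $u<Q(\theta)$, and $c(u)\le\theta$ otherwise. Thus
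$$\int_0^1(c(u)-\theta)^+du=\int_0^{Q(\theta)}(c(u)-\theta)\,du=\max_{q\in[0,1]}\int_0^q(c(u)-\theta)\,du.\tag{A1}$$

*Necessity.* Lemma 1 and (A1) give
$$T(\theta)=U(1)+\int_0^{Q(\theta)}(c(u)-S)\,du .$$
Let type $y=c(q_1(\theta))$ imitate $\theta$ until exit and then leave. Since $c$ is nonincreasing, its equilibrium payoff is $U(y)=U(1)+\int_0^{q_1(\theta)}(c(u)-y)du$. Condition (2) therefore gives
$$t_1(\theta)\le U(1)+\int_0^{q_1(\theta)}(c(u)-S)\,du .$$
Subtracting, $t_2(\theta)\ge\int_{q_1(\theta)}^{Q(\theta)}(c(u)-S)du$.

Let $E_u=\{\theta:q_1(\theta)\le u<Q(\theta)\}$. By (3) and Fubini's theorem,
$$0\le\mathbb E[\theta q_2-t_2]\le\int_0^1\!\int_{E_u}(\theta+S-c(u))f(\theta)\,d\theta\,du.\tag{A2}$$
For $u\ge\tau$, the set $E_u$ equals $[0,c(u)]$ up to an endpoint, so the inner integral is $\pi(c(u))$. For $u<\tau$, every $\theta\in E_u$ has $u<Q(\theta)\le u+\delta$. Hence $E_u\subset[c(u+\delta),c(u)]$, and the inner integral is at most $\psi(c(u+\delta),c(u))$. This proves (4).

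*Sufficiency.* Consider the set of $u<\min\{\tau,Q(\theta)\}$ for which $u+\delta<Q(\theta)$ or $c(u)>\theta+S$. It is an interval starting at zero, possibly empty. Let $q_1(\theta)$ be its length and put $q_2=Q-q_1$. Then $q_1\le\tau$ and $0\le q_2\le\delta$. Set
$$t_1(\theta)=\int_0^{q_1(\theta)}(c(u)-S)\,du,\qquad t_2(\theta)=\int_{q_1(\theta)}^{Q(\theta)}(c(u)-S)\,du .$$
Every deviation in (1) or (2) yields $\int_0^q(c(u)-\theta)du$ for some $q$, and so is unprofitable by (A1). Also $U(1)=0$.

The second inequality in (A2) is now an equality. For $u<\tau$, the set $E_u$ consists of the types with $u<Q(\theta)\le u+\delta$ and $\theta+S\ge c(u)$. Post-exit profit thus equals the left side of (4), and (3) holds. $\square$

### A.2 Proof of Theorem 2

On $E_u$ we have $\theta\le c(u)$, and $\int_0^\tau\Pr(E_u)du=H$. So (A2) gives
$$0\le SH+\int_\tau^1\pi(c(u))\,du .$$
Since $J$ is increasing,
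$$\pi(c)=\int_{\theta_0}^c(S-J)f\le-[J(\theta_0)-S]\,[F(c)-F(\theta_0)]$$
for every $c$. Combining the two inequalities,
$$\int_\tau^1[F(c(u))-F(\theta_0)]\,du\le\frac{r}{1-r}H .$$
Part (i) follows from $\mathbb E[q_2]=H+\int_\tau^1F(c(u))du$. Part (ii) follows from $\mathbb E[Q]=\int_0^1F(c(u))du$, because the first $\tau$ units add at most $\tau$ and $H\le\tau$. $\square$

### A.3 Proof of Corollary 1

Call the government offer a firm accepted, or the absence of one, its *record*. Suppose a positive mass of firms with some record sells at effective price $x$ in a later period. In no other later period can that record receive a lower best bid, or none, since bidding $x$ would break even and be strictly preferred. The same argument with the periods reversed excludes a higher bid. Thus almost every firm sells in all later periods or in none.

Total sales therefore lie in $\{1,\delta,\tau,0\}$. They equal $-U'(\theta)$ almost everywhere, and $U$ is convex. Up to null sets, there are $a\le z$ such that types in $[0,a)$ always sell and types in $(a,z)$ sell only after exit. Suppose $H>0$, so that $a<z$. Let $x_n\ge z$ be the later effective price of non-recipients. Then
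$$U(\theta)=\delta(x_n-\theta)+\tau(a-\theta)^+\quad\text{on }[0,z].\tag{A3}$$

*Step 1: $z\ge S+I$.* Otherwise a positive mass of types just above $z$, who do not sell after exit, holds a record that attracts no bids. All holders of that record have types above $z$. Also $z>x_n-S\ge I$, because $x_n-S$ is an average of types below $z$. Bidding the price $z$ for that record would be admissible and profitable.

*Step 2: $a\ge\theta_0$.* Otherwise consider a period-1 bid with effective price $y=\min\{z,\theta_0\}>a$, which is admissible by Step 1. By (A3), every type below $y$ strictly prefers it. No higher type accepts it. It earns $\pi(y)\ge0$, a contradiction.

*Step 3.* If a positive mass of types below $a$ sells privately in period 1, then (A3) forces the effective price to be $a$. No higher type sells at that price, so these firms have mean type $a-S$.

Next consider a government offer accepted by a positive mass of types below $a$, with later effective price $x$. The payoff from accepting it is at least $U(a)$ at $a$, since $U$ has slope $-1$ below $a$. If $x\le a$, this payoff has slope $-\tau>-\delta$ on $(a,z)$, and so exceeds $U$ there. Hence $x>a$. The later sellers with this record are its holders below $a$, so their mean type is $x-S>a-S$.

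Thus $\pi(a)\ge0$, strictly if a positive mass of types below $a$ accepts a government offer. By Step 2, no positive mass does. All types below $z$ then sell after exit at effective price $x_n\ge z>\theta_0$, and buyers lose money. This contradiction gives $H=0$, and Theorem 2(i) completes the proof. $\square$

### A.4 Proof of Lemma 2

The derivative of $\pi$ with respect to the quantile is $S-J$, which is strictly decreasing. This proves the claims for $\pi$ and $\Phi$.

Let $\theta(s)=F^{-1}(s)$ and $\gamma(s)=f(\theta(s))$. Since $\gamma'(s)=(f'/f)(\theta(s))$ is nonincreasing, $\gamma$ is concave. For $s_1\le s_2$, put
$$h(s_1,s_2)=\int_{s_1}^{s_2}[\theta(s)+S-\theta(s_2)]\,ds .$$
In the interior, $h_{11}=-1/\gamma(s_1)$, $h_{12}=1/\gamma(s_2)$, and
$$h_{22}=-\frac{\gamma(s_2)+(s_1-s_2)\gamma'(s_2)}{\gamma(s_2)^2}\le-\frac{\gamma(s_1)}{\gamma(s_2)^2}.$$
The Hessian is therefore negative semidefinite, and $h$ is concave. Finally,
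$$\psi(a,b)=\max_{F(a)\le s\le F(b)}h(s,F(b)),$$
and partial maximization over a convex set preserves concavity. $\square$

### A.5 Proof of Theorem 3

For $\nu\ge0$, let
$$A_\nu(z)=\Phi(z)+\nu\pi(z),\qquad L_\nu(a,b)=A_\nu(a)+\Phi(b)+\nu\psi(a,b).$$
By Lemma 2, $A_\nu$ has a unique maximizer $z_\nu$, and $L_\nu$ has a unique maximizer $(a_\nu,b_\nu)$ on $\{a\le b\}$. These are continuous in $(\lambda,\nu)$. The sum $(1-2\tau)A_\nu+\tau L_\nu$ is the objective of (5) plus $\nu C$.

*Step 1: The multiplier.* At $\nu=0$, all three maximizers equal $\theta^*$, so $C=\delta\pi(\theta^*)<0$. At $a=z=b=\theta_0/2$ we have $C>0$. As the objective is bounded, $C(a_\nu,z_\nu,b_\nu)>0$ for large $\nu$. Choose $\nu>0$ with $C(a_\nu,z_\nu,b_\nu)=0$, and drop the subscripts.

*Step 2: The cutoffs.* The relevant derivatives are
$$A'(x)=f(x)\big[S+(\lambda+\nu)(S-J(x))\big],$$
$$\psi_a=-(a+S-b)^+f(a),\qquad\psi_b=\pi'(b)+F(k).$$
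Thus $z>0$ and $A'>0$ on $(0,z)$.

If $a>z$, lowering $a$ to $z$ raises $L$. If $b<z$, raising $b$ raises $L$, because $L_b\ge A'(b)$. So $a\le z\le b$. If $a<z$ and $a\le b-S$, a small increase in $a$ raises $L$. So $a=z$ or $a>b-S$.

Suppose $z\le\theta_0$. Then all terms of $C$ are nonnegative and must vanish. Since $\psi(a,b)=0$ only if $a=b$, this forces $a=z=b=\theta_0$. But then $L_b=\nu F(\theta_0)>0$, a contradiction. Hence $z>\theta_0$. Also $a<b$, since otherwise $C=\delta\pi(z)<0$.

When $\tau=1/2$, the equation $C=0$ gives $\pi(a)<0$, so $a>\theta_0$. Resetting $z=a$ then preserves the properties in part (i).

*Step 3: Optimality.* For any $c(\cdot)$ satisfying (4), add $\nu$ times its left side to obtain
$$\int_0^1\Phi(c(u))\,du\le\int_0^\tau L\big(c(u+\delta),c(u)\big)du+\int_\tau^{\delta}A(c(u))\,du\le\tau L(a,b)+(1-2\tau)A(z).$$
Since $C=0$, the last expression is the objective of (5) at $(a,z,b)$. Equality requires $c$ to equal $b$, $z$, and $a$ almost everywhere on $(0,\tau)$, $(\tau,\delta)$, and $(\delta,1)$, respectively. This proves part (i) and, by Lemma 1, the bound $W\le V(\tau)$.

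Theorem 1 supplies an outcome with these cutoffs and $U(1)=0$. Its deficit is $D=\tau[\psi(a,b)-\pi(b)]>0$, so its welfare is $V(\tau)$. In any optimal outcome, (A2) and $C=0$ force $E_u=(k,b)$, up to null sets, for almost every $u<\tau$. This determines $q_1$ and gives the table in part (ii).

Finally, the secret bailout $(\theta_0,\theta_0,\theta^*)$ has $C>0$, so it is feasible in (5) but is not the solution. The unconstrained maximizer $(\theta^*,\theta^*,\theta^*)$ has $C<0$. This proves part (iii). $\square$

### A.6 Proof of Theorem 4

*Step 1: Creating slack.* Start from the solution of (5) and take a small $\eta>0$.

- In **Case 1**, $a=z$. Lower both by $\eta$.
- In **Case 2**, $b-S<a<z$ and $\tau<1/2$. Lower $z$ by $\eta$.

From now on, $a,z,b,k$ denote the perturbed values. Put $e=C(a,z,b)/(\delta F(a))$. Since $\pi'<0$ above $\theta_0$ and $\psi$ is nonincreasing in $a$, $e$ is at least a positive constant times $\eta$. It also tends to zero with $\eta$. Since $1-\beta\le\log(1/\delta)/K$, we can take $\eta$ proportional to $1/K$ with
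$$e\ge1-\beta .$$
All claims below are for large $K$.

Let $x_0=m(a)+S$. Then $x_0<z$ because $\pi(z)<0$. Also $x_0-S\ge I$, because $a>p_0$ in both cases. Let $\rho=\tau/\delta\le1$, and define $\alpha_B$ and $\alpha_Z$ by
$$\alpha_BF(a)(b-x_0)=\rho\,\psi(a,b),\qquad\alpha_ZF(a)(z-x_0)=(1-\rho)\,\psi(a,z).\tag{A4}$$
Put $\bar x=x_0+\alpha_B(b-x_0)+\alpha_Z(z-x_0)$. We have $\pi(a)=F(a)(x_0-a)$ and $\pi(z)=F(a)(x_0-z)+\psi(a,z)$. Substituting these into $C$ gives
$$\delta\bar x=\tau a+(1-2\tau)z+\delta e.\tag{A5}$$
Let $g=b-\delta e/\tau$. Since $a<b$, for small $\eta$ we have $\bar x<g<b$.

From $0>\pi(b)=F(k)[m(k)+S-b]+\psi(a,b)$ and $m(k)\ge m(a)$, we obtain
$$\alpha_BF(a)<\rho F(k).\tag{A6}$$
In Case 2, $k=a$, so $\alpha_B<\rho$. Similarly, $\pi(z)<0$ gives $\alpha_Z<1-\rho$. In Case 1, $\alpha_Z=0$, and $\bar x<b$ gives $\alpha_B<1$. In both cases $\alpha_B+\alpha_Z<1$.

*Step 2: The policy.* Nothing is published before exit. Afterwards, ratings $B$, $Z$, and $O$ are drawn independently in each period, as a function of the report $\theta$.

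1. If $\theta\le a$, the firm may sell to the government at effective price $g$ in each program period. It is rated $B$ with probability $\alpha_B$, $Z$ with probability $\alpha_Z$, and $O$ otherwise. If it ever fails to sell after exit, it is rated $O$ thereafter.
2. If $a<\theta\le k$, the firm may sell to the government at effective price $b$ in each program period. It is rated $O$.
3. If $k<\theta\le b$, the firm receives no offer and is rated $B$ with probability $\rho$. With the remaining probability it is rated $Z$ if $\theta\le z$. If $\theta>z$, that probability is divided between $Z$ and $O$ in proportion to the masses of types below $z$ that hold them.
4. If $\theta>b$, the firm receives no offer. It is given the ratings in proportion to the masses of types below $b$ that hold them.

The masses are computed under truthful reporting. Rating $Z$ is unused in Case 1. In addition, a firm that sells privately before exit, at an effective price of at most $b$, is rated $O$ in all periods after exit.

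In the proposed equilibrium, reports are truthful and buyers do not bid before exit. After exit they bid the effective prices $b$, $z$, and $x_0$ for ratings $B$, $Z$, and $O$.

*Step 3: Firms' incentives.* I show that truthful reporting yields
$$U(\theta)=\tau(b-\theta)^++(1-2\tau)(z-\theta)^++\tau(a-\theta)^+$$
and that no report yields more.

Under contracts 2–4, later ratings do not depend on post-exit sales, so firms sell whenever the effective price exceeds their type. Contract 2 yields $\tau(b-\theta)^++\delta(x_0-\theta)^+$. It is used only in Case 1, where $x_0<a=z$. Its payoff is thus at most $U(\theta)$, with equality above $a$.

By (A6), the mass of types below $b$ rated $B$ is less than $\rho F(b)$. Contracts 3 and 4 therefore give rating $B$ with probability at most $\rho$. They yield at most $\tau(b-\theta)^++(1-2\tau)(z-\theta)^+\le U(\theta)$, with equality throughout for truthful reports.

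Under contract 1, the normalized post-exit value is the unique solution of
$$v(\theta)=\mathbb E_x\max\big\{(1-\beta)(x-\theta)+\beta v(\theta),\;\beta(x_0-\theta)^+\big\},$$
where the effective price $x\ge x_0$ has mean $\bar x$. Let $\hat\theta=(1-\beta)x_0+\beta\bar x$. For $\theta\le\hat\theta$, substitution shows that $v(\theta)=\bar x-\theta$ and that selling is optimal at every rating. Moreover,
$$v(\hat\theta)=\bar x-\hat\theta=(1-\beta)(\bar x-x_0)\le e .$$
By (A5), it follows that $\hat\theta\ge a$.

The payoff from contract 1 is $G(\theta)=\tau(g-\theta)^++\delta v(\theta)$. It is convex and $v$ is nonincreasing, since each is a supremum of nonincreasing affine functions. For $\theta\le\hat\theta$, (A5) gives
$$G(\theta)=\tau(b-\theta)+(1-2\tau)(z-\theta)+\tau(a-\theta)\le U(\theta),$$
with equality for $\theta\le a$. On $[\hat\theta,g]$, we have $G(\theta)\le\tau(g-\theta)+\delta e=\tau(b-\theta)$. Since $G=0$ from $b$ onward, convexity extends this bound to $[g,b]$. Hence $G\le U$ everywhere.

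*Step 4: Buyers after exit.* The sellers rated $O$ are a representative sample of weak firms, so buyers break even on them. For $B$ and $Z$, the break-even conditions are (A4). A lower bid attracts no one. It remains to show that every higher bid loses money.

Let $N_\ell(x)$ be the mass of types below $x$ with rating $\ell$, and put
$$\Pi_\ell(x)=\int_0^x(\theta+S-x)\,dN_\ell(\theta),\qquad\text{so that}\quad\Pi_\ell'=SN_\ell'-N_\ell\ \text{ a.e.}$$
A higher bid with effective price $x\ge a$ earns $\Pi_\ell(x)$. A bid $x\in(x_0,z]$ for rating $O$ attracts exactly its weak firms and loses money. In particular, $\Pi_O(z)<0$.

Consider $x\in(z,b]$ in Case 2. The combined mass $N=N_Z+N_O$ satisfies
$$N(x)=(1-\alpha_B)F(a)+(1-\rho)[F(x)-F(a)]>(1-\rho)F(x)\ge SN'(x),$$
because $\alpha_B<\rho$ and $J(x)>S$. On this interval $N_Z$ and $N_O$ are constant positive multiples of $N$. So $\Pi_Z$ and $\Pi_O$ are strictly decreasing there. As $\Pi_Z(z)=0$, both are negative.

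Consider $x\in[a,b]$ in Case 1. Here $\Pi_O=\pi-\Pi_B$. Holdouts have $\theta+S\ge b\ge x$, so $\Pi_B(x)\ge\alpha_BF(a)(x_0-x)$. By (A5), $\alpha_BF(a)(b-x_0)=eF(a)-\pi(a)$. Therefore
$$\Pi_O(x)\le\pi(x)+\big[eF(a)-\pi(a)\big]\frac{x-x_0}{b-x_0}.$$
At $\eta=0$ we have $e=0$, and the right side is negative on $[a,b]$. For $x<b$ this follows from $\pi(x)\le\pi(a)<0$, and for $x=b$ from $\pi(b)<\pi(a)$. By continuity and compactness, it stays negative for small $\eta$.

Finally, for $x\in(b,1]$, contract 4 gives $N_\ell(x)=N_\ell(b)F(x)/F(b)$. Thus $\Pi_\ell'$ is a positive multiple of $\pi'<0$ for every rating in use. Since $\Pi_\ell(b)\le0$, these bids lose money. Bids above 1 attract no additional firms and lose more.

*Step 5: Buyers before exit.* A bid with effective price $x>b$ carries no penalty and exceeds the government's prices. It attracts all types below $x$ and loses money, since $x>\theta_0$.

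A bid with $x\le b$ is optimally rejected by every firm.

- A weak firm would gain at most $(1-\beta)(b-g)\le\tau(b-g)=\delta e$. It would lose $\delta(\bar x-\max\{\theta,x_0\})\ge\delta e$. Here $\bar x-a\ge e$ by (A5), and $\bar x-x_0$ is bounded away from zero by (A4).
- A holdout would gain at most $(1-\beta)(b-\theta)$. It would lose at least $\tau(b-\max\{\theta,x_0\})$, which is no smaller once $1-\beta\le\tau(b-x_0)$.
- Other firms gain nothing.

No deviation by a buyer changes any firm's future ratings, so continuation play is unaffected.

*Step 6: Welfare.* The equilibrium has cutoffs $(a,z,b)$ and $U(1)=0$, and buyers break even. Its deficit is positive for small $\eta$, as it is at $\eta=0$. Welfare therefore equals the objective of (5) at the perturbed cutoffs. A log-concave density is bounded, so $\Phi$ is Lipschitz. Hence welfare is $V(\tau)-O(\eta)=V(\tau)-O(1/K)$. $\square$

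### A.7 Proof of Theorem 5

Let $\varepsilon=\theta^*-\theta_0$, which tends to zero. Use the multiplier $\nu$ and the maximizers from Appendix A.5, keeping $z=z_\nu$ even when $\tau=1/2$.

Since $z>\theta_0$, we have $\lambda+\nu<\hat\lambda$. Also $J(\theta^*)-J(\theta_0)=S(1/\lambda-1/\hat\lambda)$. Hence $\nu=O(\varepsilon)$. By continuity of the maximizers, $a$, $z$, and $b$ converge to $\theta_0$. Eventually they are interior and $k=a$. Since $a<b$, the first-order conditions are
$$\lambda[J(a)-J(\theta^*)]=\nu[b-a-J(a)],$$
$$\lambda[J(z)-J(\theta^*)]=\nu[S-J(z)],$$
$$\lambda[J(b)-J(\theta^*)]=\nu\Big[S-\frac{F(b)-F(a)}{f(b)}\Big].$$
With $\sigma=\nu J(\theta_0)/(\lambda J'(\theta_0))$, they give
$$a=\theta^*-\sigma+o(\varepsilon),\qquad z=\theta^*-(1-r)\sigma+o(\varepsilon),\qquad b=\theta^*+r\sigma+o(\varepsilon).$$
Expanding $C=0$ around $\theta_0$ and dividing by $F(\theta_0)$ yields
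$$\tau r(b-a)=(1-r)\big[\tau(a-\theta_0)+(1-2\tau)(z-\theta_0)\big]+o(\varepsilon).\tag{A7}$$
Substitution gives $\sigma=(1-r)\delta\varepsilon/\Lambda+o(\varepsilon)$, where
$$\Lambda=\tau+(1-2\tau)(1-r)^2+\tau r^2=(1-r)^2\delta+2r\tau .$$

*Part (i).* As $x$ and $\theta^*$ approach $\theta_0$,
$$\Phi(\theta^*)-\Phi(x)=\big[\tfrac12\hat\lambda J'(\theta_0)f(\theta_0)+o(1)\big](x-\theta^*)^2 .$$
Hence
$$\frac{\Phi(\theta^*)-V(\tau)}{\Phi(\theta^*)-\Phi(\theta_0)}=\frac{\Lambda\sigma^2}{\varepsilon^2}+o(1)\longrightarrow\frac{(1-r)^2\delta^2}{\Lambda}.$$

*Part (ii).* Here $H=\tau[F(b)-F(a)]$, and $H/\varepsilon$ has a positive limit. By (A7),
$$\mathbb E[q_2]-\delta F(\theta_0)-H=\tau[F(a)-F(\theta_0)]+(1-2\tau)[F(z)-F(\theta_0)]=\frac{r}{1-r}H+o(\varepsilon).$$

*Part (iii).* Trade before exit is $\tau F(a)$, and $(a-\theta_0)/\varepsilon\to1-(1-r)\delta/\Lambda$. This limit is negative exactly when $(1-r)\delta>2\tau$, that is, when $\tau<(1-r)/(3-r)$. $\square$
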